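# Asynchronous Subgradient-Push without Strong Convexity or Smoothness: The Worst-Case Cost of Uneven Update Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that minimize a sum of functions without waiting for one another update at uneven rates, and the faster agents bias the result. For Asynchronous Subgradient-Push, the known bounds on this bias require smooth, strongly convex objectives. We remove both requirements. The setting is a strongly connected directed network with bounded delays. The local objectives are convex functions on $\mathbb R^d$, bounded below, whose squared subgradients grow at most linearly with the function value. The step-sizes vanish and are not summable, and over short stretches of the run the agents' step-size totals differ asymptotically by a factor of at most $\omega$. For a common non-increasing step-size, $\omega$ may be taken to be the processing-delay bound $\tau$.

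Let $H$ be the optimal value minus the sum of the local optimal values. We prove that the excess loss of every agent has limit inferior at most $(\omega-1)H$ and limit superior at most $(\omega^{10d}-1)H$. Two-agent examples come arbitrarily close to $(\omega-1)H$ and $(\omega^{d}-1)H$. The first bound is therefore exact, and the exponent in the second is optimal up to a constant factor. If the average of the $n$ objectives is also $m$-strongly convex and $L$ bounds the subgradients used, we replace the known subsequential radius $\frac Lm\sqrt{2(\tau-1)(n-1)}$ by the radius $\frac{\omega-1}{\omega+1}\frac Lm$ for the whole sequence. This radius is attained for every integer $\omega\ge2$.

## CHAPTER 1: Introduction

### 1.1 Motivation

Asynchronous multi-agent methods are attractive because a slow machine does not hold up the others. In exchange, an agent that updates more often pulls the iterates toward its own data. If the agents' speeds drift, the direction of this pull drifts too, and the iterates need not converge.

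One would still like to know how bad the iterates can be when a long run is stopped. The existing answers for Asynchronous Subgradient-Push rely on curvature. They exclude the hinge loss, least absolute deviations, and unregularized logistic regression, although the method was first tested on the last of these [1]. We show that the loss is controlled without any curvature, and that the dimension takes the place of the condition number.

### 1.2 Problem Formulation

A network of $n\ge2$ agents seeks to

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=\sum_{i=1}^n f_i(x),$$

where $f_i$ is convex, bounded below, and known only to agent $i$. A minimizer need not exist. We write $F^\star=\inf F$ and

$$\varphi_i:=f_i-\inf f_i,\qquad \Phi:=\sum_{i=1}^n\varphi_i,\qquad H:=\inf\Phi=F^\star-\sum_{i=1}^n\inf f_i .$$

Thus $F-F^\star=\Phi-H$. The number $H$ is a standard measure of heterogeneity [7], and it vanishes when the agents share a minimizer. Our only further condition on the objectives is that $\|g\|^2\le G^2(1+\varphi_i(x))$ for all $g\in\partial f_i(x)$ and some constant $G$. Lipschitz functions and smooth functions both satisfy it.

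### 1.3 Related Work

**Asynchronous Subgradient-Push.** Nedić and Olshevsky [11] combined subgradient steps with the Push-Sum protocol of Kempe, Dobra and Gehrke [6]. Assran [1] analyzed the asynchronous version. His Theorem 2 assumes that each $f_i$ is smooth and $m$-strongly convex. It uses a non-increasing, non-summable, square-summable step-size whose initial value is exponentially small in the network size and the delays. Its conclusion is

$$\liminf_{k\to\infty}\|z_i[k]-x^\star\|<\frac Lm\sqrt{2(\tau-1)(n-1)}. \tag{1.1}$$

Here $z_i[k]$ is the estimate of agent $i$, $x^\star$ is the minimizer, $\tau$ bounds the processing delays, and $L$ bounds the gradients along the run. Assran and Rabbat [2] later related the iterates to the minimizer of a re-weighted objective. They keep smoothness and strong convexity, and their bound on the bias contains the square root of the condition number.

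**Exact Asynchronous Methods.** The bias can be removed by supplying more information. Zhang and You [16] attach a counter to every message and use it to equalize the agents' cumulative step-sizes. They prove exact convergence for convex objectives with bounded subgradients and a minimizer. Spiridonoff, Olshevsky and Paschalidis [12] likewise compensate for missed steps, for smooth, strongly convex stochastic problems. Tian, Sun and Scutari [13] track gradients and obtain linear convergence for smooth, strongly convex problems. These results do not describe what happens when an imbalance remains.

**Bias from Uneven Participation.** Server-based methods show the same bias [14]. Mishchenko et al. [9] bound it for smooth objectives with uniformly similar gradients. Mahran, Maranjyan and Richtárik [8] identify and correct it for smooth objectives and fixed computation times. Xiang et al. [15] observe experimentally that non-stationary participation makes it worse.

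**Self-Approaching Sequences.** Bounds that depend only on the dimension are known for the lengths of convex gradient curves [4]. The geometric fact we need is of a different kind. Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [3], in work on navigable graphs, proved that a sequence in Euclidean $\mathbb R^d$ that keeps moving closer to all of its earlier points has length at most $8d$. To be self-contained we include a short proof of the weaker bound $10d$, for which we claim no novelty.

### 1.4 Contributions

Our main contribution is a bound on all late iterates of the unmodified algorithm, for the convex objectives of Section 1.2, together with a lower bound of the same exponential order. To our knowledge, no such bound was known for uneven update rates without strong convexity.

The proof has two new steps. We show that a large rise in the loss forces the trajectory to contain a long self-approaching sequence. We then use this fact to bound the subgradients along the run, without assuming coercivity or a small initial step-size. The same analysis sharpens (1.1) and covers small constant step-sizes.

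### 1.5 Algorithm & Main Results

Each agent holds a numerator and a weight, and its estimate is their ratio. When active, it subtracts a multiple of a local subgradient from the numerator, sends equal shares of both quantities to its out-neighbours, and adds up the shares it has received.

The statements below assume a strongly connected network, bounded delays, and objectives as in Section 1.2.

#### 1.5.1 Diminishing Step-Size

Suppose that the step-sizes vanish, are not summable, and are balanced among the agents up to a factor $\omega$ (Definition 1). A common non-increasing step-size of this kind always allows $\omega=\tau$. Then

$$\liminf_{k\to\infty}F(z_i[k])-F^\star\le(\omega-1)H,\qquad \limsup_{k\to\infty}F(z_i[k])-F^\star\le(\omega^{10d}-1)H .$$

The first constant cannot be lowered, and the exponent $10d$ cannot be replaced by any number below $d$. If $F/n$ is also $m$-strongly convex, then

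$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac{\omega-1}{\omega+1}\,\frac Lm .$$

#### 1.5.2 Constant Step-Size

For a sufficiently small common constant step-size $\alpha$, the limit superior of the excess loss is at most $(\tau^{10d}-1)H+\mathcal O(\alpha)$.

### 1.6 Overview

Chapter 2 collects background and Chapter 3 describes the system model. Chapter 4 bounds the overshoot of a general class of sequences. Chapter 5 applies that bound to the algorithm and constructs the worst-case examples. Chapter 6 discusses extensions.

## CHAPTER 2: Background

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\partial f(x)$ is the subdifferential of $f$ at $x$. A function is *smooth* if its gradient is Lipschitz.

**Self-Bounded Functions.** Let $f:\mathbb R^d\to\mathbb R$ be convex and bounded below, and put $\varphi=f-\inf f$ and $\psi=\sqrt{1+\varphi}$. We call $f$ *$G$-self-bounded* if

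$$\|g\|\le G\psi(x)\qquad\text{for all }x\text{ and all }g\in\partial f(x).$$

A $G$-Lipschitz function has this property. So does a function with $M$-Lipschitz gradient, since then $\|\nabla f\|^2\le2M\varphi$. Along a segment with direction $v$, the derivative of $\varphi$ equals $\langle g,v\rangle$ almost everywhere, with $g$ a subgradient. By the chain rule, $\psi$ is therefore $G/2$-Lipschitz.

**Strong Convexity.** Let $F$ be $\mu$-strongly convex with minimizer $x^\star$. Combining the defining inequality on the segment $[x,x^\star]$ with $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$ gives

$$F(x)-F\big(x-s(x-x^\star)\big)\ge s\mu\,(1-s/2)\,\|x-x^\star\|^2,\qquad 0<s<1. \tag{2.1}$$

**Trapping Principle.** Let $\rho_b,c_b,r\ge0$ with $\sum_bc_b=\infty$. Suppose that, for all large $b$, we have $\rho_{b+1}\le\rho_b+r$, and $\rho_{b+1}^2\le\rho_b^2-c_b$ whenever $\rho_b\ge\hat\rho$. Then $\limsup_b\rho_b\le\hat\rho+r$. Indeed, $\rho_b<\hat\rho$ must occur at arbitrarily late indices. After such an index, induction gives $\rho_b\le\hat\rho+r$.

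## CHAPTER 3: System Model

We use the model of [1], and add a measure of how unevenly the agents work.

### 3.1 Communication and Delays

The agents communicate over a directed graph with a self-loop at every agent. Agent $i$ has $N_i^{\rm out}$ out-neighbours, itself included. Events are numbered by a time-index $k$. We set $\delta_i[k]=1$ if agent $i$ is active at index $k$, and $\delta_i[k]=0$ otherwise. The family $\{\delta_i[k]\}$ is the *schedule*.

**Assumption 1** (Communicability). *The graph is fixed and strongly connected. Every agent is active at least once in any $\tau$ consecutive indices $k\ge1$. Every message is delayed by at most $\tau^{\rm msg}$ indices.*

### 3.2 Augmented Graph

Following [1, 5], we give each agent $j$ a chain of $\tau^{\rm msg}$ virtual nodes. The $r$-th node holds the messages that will reach $j$ in $r$ indices. Communication at index $k$ is then a column-stochastic matrix $\boldsymbol P[k]$, defined as follows.

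- An active agent $i$ keeps the fraction $1/N_i^{\rm out}$ of its mass. It sends the same fraction to every other out-neighbour, either directly or through the virtual node that matches the delay.
- An inactive agent keeps all of its mass.
- A virtual node passes all of its mass one step along its chain.

Every nonzero entry of $\boldsymbol P[k]$ is at least $1/n$, and the diagonal entries at the agents are nonzero.

### 3.3 Step-Size Imbalance

Agent $i$ uses the step-size $\alpha_i[k]\ge0$, which is zero when the agent is inactive. A *common diminishing step-size* means $\alpha_i[k]=\alpha[k]\delta_i[k]$, where $\alpha[k]>0$ is non-increasing, tends to zero, and has infinite sum.

**Definition 1** (Balanced Step-Sizes). *Indices $0\le k_0<k_1<\cdots$ define blocks $I_b=\{k_b+1,\dots,k_{b+1}\}$ and totals*

$$A_{i,b}:=\sum_{k\in I_b}\alpha_i[k],\qquad a_b:=\min_iA_{i,b}.$$

*The blocks form an $(\omega,t)$-partition if $0<A_{i,b}\le\min\{\omega a_b,\,t\}$ for all $i$ and $b$, and $\sum_ba_b=\infty$. For $\omega\ge1$, the step-sizes are $\omega$-balanced if they admit an $(\omega',t)$-partition for every $\omega'>\omega$ and every $t>0$.*

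In particular, balanced step-sizes tend to zero and are not summable.

**Proposition 1** (Examples of Balanced Step-Sizes).

1. *Take a common diminishing step-size. Suppose that in every window of $W$ consecutive indices each agent is active, and no agent is active more than $\omega$ times as often as another. Then the step-sizes are $\omega$-balanced. Under Assumption 1 this holds with $W=\omega=\tau$.*
2. *Suppose that $\alpha_i[k]\to0$ and $\sum_k\alpha_i[k]=\infty$, and that $\sum_k(\alpha_i[k]-\alpha_j[k])$ converges, for all $i,j$. Then the step-sizes are $1$-balanced.*

*Proof.* For part 1, fix $t$ and choose $k_0$ with $\sigma:=W\alpha[k_0]\le t/3$. Cut the indices after $k_0$ into windows of length $W$, and let $\hat\alpha_l=\alpha[k_0+lW]$ be the last step-size of window $l$. By monotonicity, $\sum_l\hat\alpha_l=\infty$. We can therefore group consecutive windows into blocks on which $\sum_lW\hat\alpha_l\in[t/3,2t/3]$.

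Let $\hat A_{i,b}$ be the total obtained by using $\hat\alpha_l$ throughout window $l$. Then $t/(3W)\le\hat A_{i,b}\le2t/3$ and $\hat A_{i,b}\le\omega\hat A_{j,b}$. Telescoping gives $0\le A_{i,b}-\hat A_{i,b}\le\sigma$. Hence $A_{i,b}\le t$ and $A_{i,b}/A_{j,b}\le\omega+3W\sigma/t$. Taking $k_0$ large makes $\sigma$ as small as we wish.

For part 2, take $k_0$ large and choose blocks with $A_{1,b}\in[t/4,t/2]$. By the Cauchy criterion, $\sup_{i,b}|A_{i,b}-A_{1,b}|\to0$ as $k_0\to\infty$. ∎

The factor $\omega$ can be much smaller than $\tau$. If the agents take turns in a fixed cyclic order, then $\tau=n$ and $\omega=1$.

## CHAPTER 4: Overshoot of Approach Sequences

Under uneven update rates the loss can increase. One property of descent survives: the iterate moves toward every point whose loss is smaller by a factor of more than $\omega$. This chapter shows that the property limits how far the loss can rise.

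### 4.1 Formulation

Let $\Phi:\mathbb R^d\to[0,\infty)$ be any function, and let $\omega\ge1$ and $\varepsilon\ge0$. We call $X_0,\dots,X_T\in\mathbb R^d$ an *$(\omega,\varepsilon)$-approach sequence* if, for every $b<T$ and every $u\in\mathbb R^d$,

$$\Phi(X_{b+1})\le\Phi(X_b)+\varepsilon, \tag{4.1}$$

$$\Phi(X_b)>\omega\Phi(u)+\varepsilon\quad\Longrightarrow\quad\|X_{b+1}-u\|<\|X_b-u\|. \tag{4.2}$$

Both conditions remain true if $\varepsilon$ is increased.

### 4.2 Main Results

**Theorem 1** (Overshoot Bound). *Let $X_0,\dots,X_T$ be an $(\omega,\varepsilon)$-approach sequence, and let $u$ satisfy $\Phi(X_0)\le\omega\Phi(u)+\varepsilon$. Then*

$$\Phi(X_b)\le\omega^{10d}\big(\Phi(u)+20d\,\varepsilon\big)\qquad\text{for all }b\le T.$$

The choice $u=X_0$ is always allowed.

**Corollary 1.1** (Switched Subgradient Flows). *Let $\Phi\ge0$ be continuous, and let $E_s$, for $0\le s\le S$, be convex functions with $\Phi\le E_s\le\omega\Phi$. If $x(\cdot)$ is absolutely continuous and $\dot x(s)\in-\partial E_s(x(s))$ almost everywhere, then $\Phi(x(S))\le\omega^{10d}\,\Phi(x(0))$.*

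### 4.3 Analysis

We mark the last time at which the sequence crosses each of a geometric series of loss levels. The marked points form a self-approaching sequence, so there are few of them.

Distinct points $p_0,\dots,p_J$ are *self-approaching* if $\|p_{k+1}-p_j\|<\|p_k-p_j\|$ whenever $j<k<J$. The following lemma is a weaker form of [3, Theorem 1]. As in that work, the proof shows that the normalized steps are nearly orthogonal on average.

**Lemma 1.1** (Length of Self-Approaching Sequences). *If $p_0,\dots,p_J\in\mathbb R^d$ are self-approaching, then $J+1\le10d$.*

*Proof.* Assume $J\ge1$. Put $v_k=p_{k+1}-p_k$ and $u_k=v_k/\|v_k\|$ for $k<J$. For $j<k<J$ put

$$\mu_{jk}:=\|p_k-p_j\|^2-\|p_{k+1}-p_j\|^2=-2\langle v_k,p_k-p_j\rangle-\|v_k\|^2>0. \tag{4.3}$$

Let $c_0,\dots,c_{J-1}$ be real numbers with partial sums $S_k=c_0+\dots+c_k$. Then $\sum_{i<k}S_iv_i=\sum_{i<k}c_i(p_k-p_i)$. Expanding the square and using (4.3) gives

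$$0\le\Big\|\sum_kS_kv_k\Big\|^2=\sum_kc_kS_k\|v_k\|^2-\sum_{i<k}c_iS_k\mu_{ik}. \tag{4.4}$$

Fix $j$, and let $\beta_k=\mu_{jk}/(2\|v_k\|^2)$ for $k>j$. Choose $S_k=0$ for $k<j$, $S_j=1$, and $S_k=\max\{1,\beta_{j+1},\dots,\beta_k\}$ for $k>j$. All $c_k$ are then nonnegative. For $k>j$, $c_k>0$ implies $S_k=\beta_k$, so $c_kS_k\le\beta_k^2$ in every case. Keeping only the terms with $i=j$ in the last sum of (4.4), we obtain

$$2\sum_{k>j}\beta_k^2\|v_k\|^2\le\sum_{k>j}S_k\mu_{jk}\le\|v_j\|^2+\sum_{k>j}\beta_k^2\|v_k\|^2 .$$

Therefore

$$\sum_{k>j}\frac{\mu_{jk}^2}{4\|v_k\|^2}\le\|v_j\|^2. \tag{4.5}$$

For $k\ge j+2$, equation (4.3) gives $2\langle v_j,v_k\rangle=\mu_{j+1,k}-\mu_{jk}$. The square of this difference is at most $\mu_{j+1,k}^2+\mu_{jk}^2$. Apply (4.5) to $j$ and to $j+1$, and bound the term $k=j+1$ by $1$. With $\lambda_j=\|v_{j+1}\|^2/\|v_j\|^2$, this yields

$$\sum_{k>j}\langle u_j,u_k\rangle^2\le2+\lambda_j,\qquad 0\le j\le J-2.$$

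All points after $p_j$ lie within $\|v_j\|$ of it, so $\|v_k\|\le2\|v_j\|$ for $k>j$. Thus $\lambda_j\le4$ and $\lambda_j\lambda_{j+1}\le4$. It follows that $\lambda_j+\lambda_{j+1}\le5$. This is clear if one of the two is at most $1$, and otherwise their sum is at most $1+\lambda_j\lambda_{j+1}$. Pairing consecutive terms gives $\sum_j\lambda_j\le5J/2$.

Finally, the symmetric $d\times d$ matrix $\boldsymbol U=\sum_ku_ku_k^\top$ satisfies

$$J^2=(\operatorname{tr}\boldsymbol U)^2\le d\operatorname{tr}\boldsymbol U^2=d\sum_{j,k}\langle u_j,u_k\rangle^2\le d\big(J+4(J-1)+5J\big)<10dJ .$$

Hence $J<10d$. ∎

*Proof of Theorem 1.* By truncating the sequence, it suffices to bound $\Phi(X_T)$. Set $p_0=u$ and $t_0=0$. Given $p_j$ and $t_j$, put $\ell_j=\omega\Phi(p_j)+\varepsilon$. If $\Phi(X_T)\le\ell_j$, stop and set $J=j$. Otherwise define

$$t_{j+1}=1+\max\{b\le T:\Phi(X_b)\le\ell_j\},\qquad p_{j+1}=X_{t_{j+1}}.$$

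The set contains $t_j$ and does not contain $T$. So $t_j<t_{j+1}\le T$, and the construction stops. By (4.1),

$$\Phi(p_j)\le\ell_j<\Phi(p_{j+1})\le\omega\Phi(p_j)+2\varepsilon. \tag{4.6}$$

In particular, the points $p_j$ are distinct.

We have $\Phi(X_b)>\ell_j$ for all $b\ge t_{j+1}$. By (4.2), the distance from $X_b$ to $p_j$ strictly decreases from $t_{j+1}$ onward. Hence $p_0,\dots,p_J$ are self-approaching, and $J+1\le10d$. Iterating (4.6) and using $\Phi(X_T)\le\ell_J$ gives

$$\Phi(X_T)\le\omega^{J+1}\big(\Phi(u)+2(J+1)\varepsilon\big)\le\omega^{10d}\big(\Phi(u)+20d\,\varepsilon\big).\qquad∎$$

*Proof of Corollary 1.1.* For every $u$, almost everywhere,

$$\tfrac{d}{ds}\tfrac12\|x(s)-u\|^2\le E_s(u)-E_s(x(s))\le\omega\Phi(u)-\Phi(x(s)).$$

Fix $\varepsilon>0$. Sample the curve on a grid so fine that $\Phi(x(\cdot))$ varies by at most $\varepsilon$ on each cell. The samples form an $(\omega,\varepsilon)$-approach sequence. Apply Theorem 1 with $u=x(0)$ and let $\varepsilon\to0$. ∎

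## CHAPTER 5: Asynchronous Subgradient-Push

### 5.1 Formulation

The matrices $\boldsymbol x[k],\boldsymbol w[k]$ and the vector $y[k]$ have one row for each node of the augmented graph. The agents start from arbitrary $x_i[0]\in\mathbb R^d$ and from $y_i[0]=1$. The virtual nodes start from zero. For $k\ge1$ and every agent $i$,

$$\boldsymbol w[k]=\boldsymbol P[k-1]\,\boldsymbol x[k-1],\qquad y[k]=\boldsymbol P[k-1]\,y[k-1],$$

$$z_i[k]=\frac{w_i[k]}{y_i[k]},\qquad x_i[k]=w_i[k]-\alpha_i[k]\,g_i[k],\qquad g_i[k]\in\partial f_i(z_i[k]).$$

At the virtual nodes, $x$ equals $w$. This is the iteration of [1, Algorithm 7]. By column stochasticity, the average $\bar x[k]:=\mathbf 1^\top\boldsymbol x[k]/n$ satisfies

$$\bar x[k]=\bar x[k-1]-\frac1n\sum_{i=1}^n\alpha_i[k]\,g_i[k]. \tag{5.1}$$

### 5.2 Main Results

**Assumption 2** (Convexity and Growth). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex, bounded below, and $G$-self-bounded for some $G>0$.*

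**Theorem 2** (Limiting Loss for Diminishing Step-Size). *Suppose that Assumptions 1 and 2 hold and that the step-sizes are $\omega$-balanced. Then the subgradients $g_i[k]$ are bounded, $\|z_i[k]-z_j[k]\|\to0$ for all $i,j$, and*

$$\liminf_{k\to\infty}\,\max_iF(z_i[k])-F^\star\le(\omega-1)H,$$

$$\limsup_{k\to\infty}\,\max_iF(z_i[k])-F^\star\le(\omega^{10d}-1)H .$$

**Remark.** The hypotheses of [1, Theorem 2] imply these with $\omega=\tau$, by Proposition 1. The factors multiplying $H$ do not involve $n$, $G$, the graph, or the message delays.

**Corollary 2.1** (Exact Convergence in Value). *Under the hypotheses of Theorem 2, if $\omega=1$ or $H=0$, then $F(z_i[k])\to F^\star$ for every $i$.*

**Remark.** The step-sizes of Zhang and You [16] satisfy part 2 of Proposition 1. Convergence in value under their rule therefore needs neither globally bounded subgradients nor a minimizer. Their convergence of the iterates and their rates are not recovered here.

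**Theorem 3** (Limiting Loss for Constant Step-Size). *Suppose that Assumptions 1 and 2 hold and that $\alpha_i[k]=\alpha\,\delta_i[k]$. There is a constant $K_0$, depending only on $n,d,G,\tau$ and $\tau^{\rm msg}$, such that $0<\alpha\le1/K_0$ implies*

$$\limsup_{k\to\infty}\,\max_iF(z_i[k])-F^\star\le(\tau^{10d}-1)H+K_0\,\alpha\,(1+\tau^{10d}H).$$

**Theorem 4** (Limiting Radius under Strong Convexity). *Under the hypotheses of Theorem 2, suppose that $F/n$ is $m$-strongly convex with minimizer $x^\star$. Let $L=\limsup_k\max_i\|g_i[k]\|$. Then, for every $i$,*

$$\limsup_{k\to\infty}\|z_i[k]-x^\star\|\le\frac{\omega-1}{\omega+1}\,\frac Lm .$$

**Remark.** This $L$ is no larger than the one in (1.1). The factor multiplying $L/m$ is always below $1$. In (1.1) it is at least $\sqrt2$ when $\tau\ge2$, and it is unbounded in both $n$ and $\tau$.

**Theorem 5** (Lower Bounds). *Let $\omega>1$.*

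1. *For every $d\ge1$ and $\epsilon>0$ there are smooth, strongly convex functions $f_1,f_2$ on $\mathbb R^d$, with $H>0$, that have the following property on the two-agent network. For any common diminishing step-size, initial values, and prescribed bounded message delays, some schedule gives*
$$\limsup_{k\to\infty}F(z_i[k])-F^\star\ge(\omega^d-1-\epsilon)H,\qquad i=1,2,$$
*and some schedule gives $\liminf_kF(z_i[k])-F^\star\ge(\omega-1-\epsilon)H$. Both schedules satisfy Assumption 1 with $\tau=\lceil\omega\rceil$ and make the step-sizes $\omega$-balanced.*
2. *If $\omega$ is an integer, then equality holds in Theorem 4, with $L>0$, for a quadratic problem with $n=\omega+1$ and $\tau=\omega$.*

**Remark.** For $\omega>1$, Theorems 2 and 5 place the worst case of $\limsup_k\Phi(z_i[k])/H$ between $\omega^d$ and $\omega^{10d}$. The worst case of $\liminf_k\Phi(z_i[k])/H$ is exactly $\omega$. A guarantee along a subsequence can thus be exponentially smaller than any valid guarantee for all late iterates. The functions in part 1 do not depend on the step-size, so this is true even under all the hypotheses of [1, Theorem 2].

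### 5.3 Analysis

We follow the average $\bar x$ from one block boundary to the next, as in the analysis of incremental subgradient methods [10]. These points form an approach sequence. Its error $\varepsilon$ is a small multiple of one plus the largest loss seen so far. Theorem 1 then bounds the largest loss by a constant plus half of itself, which proves stability. A second application of Theorem 1 gives the limiting bound.

#### 5.3.1 Preliminaries

Assumptions 1 and 2 are in force, and $\psi_i=\sqrt{1+\varphi_i}$. The first lemma is the usual estimate for perturbed Push-Sum [1, 11, 16].

**Lemma 2.1** (Consensus Error). *There are $C>0$ and $q\in(0,1)$, depending only on $n,\tau,\tau^{\rm msg}$, such that*

$$\|z_i[k]-\bar x[k-1]\|\le C\sum_{s=0}^{k-1}q^{k-s}\beta[s],$$

*where $\beta[0]=\max_j\|x_j[0]\|$ and $\beta[s]=\max_j\alpha_j[s]\|g_j[s]\|$ for $s\ge1$.*

*Proof.* Let $B=n(\tau+\tau^{\rm msg})$, $\nu=n^{-B}$, and $\boldsymbol Q(k,s)=\boldsymbol P[k-1]\cdots\boldsymbol P[s]$. Mass at any node reaches an agent within $\tau^{\rm msg}+1$ steps. A positive fraction of it can then wait at an agent for any length of time, or cross any edge within $\tau+\tau^{\rm msg}$ steps. So every entry in an agent's row of $\boldsymbol Q(s+B,s)$ is at least $\nu$.

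It follows that $y_i[k]\ge\nu$ for $k\ge B$. For $k<B$ we have $y_i[k]\ge n^{-k}\ge\nu$.

Subtracting $\nu$ from every entry of the first agent's row of $\boldsymbol Q(s+B,s)$ leaves a nonnegative matrix with column sums $1-\nu$. Hence $\boldsymbol Q(s+B,s)$ contracts the $\ell_1$-norm of zero-sum vectors by the factor $1-\nu$. Apply this repeatedly to the $j$-th unit vector minus $y[s]/n$. With $q=(1-\nu)^{1/B}$, we get

$$\big|\boldsymbol Q(k,s)_{ij}-y_i[k]/n\big|\le 2q^{k-s}/(1-\nu).$$

Put $\eta_j[0]=x_j[0]$ and $\eta_j[s]=-\alpha_j[s]g_j[s]$ for $s\ge1$. Unrolling the iteration gives

$$w_i[k]-y_i[k]\,\bar x[k-1]=\sum_{s<k}\sum_{j=1}^n\big(\boldsymbol Q(k,s)_{ij}-y_i[k]/n\big)\eta_j[s].$$

Dividing by $y_i[k]$ proves the claim with $C=2n/(\nu(1-\nu))$. ∎

Set $D=2+C/(1-q)$. Given a partition, write

$$X_b:=\bar x[k_b],\qquad \bar g_{i,b}:=\frac1{A_{i,b}}\sum_{k\in I_b}\alpha_i[k]\,g_i[k].$$

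By (5.1), $X_{b+1}=X_b-\frac1n\sum_iA_{i,b}\,\bar g_{i,b}$.

**Lemma 2.2** (One Block). *Fix an $(\omega,t)$-partition with $DG^2t\le1$, and an index $k'\ge k_0$. There is a $b'$ with the following property. Let $b\ge b'$ and $R\ge1$, and suppose that $\psi_i(z_i[k])\le R$ for all $i$ and all $k'<k\le k_{b+1}$. Put*

$$r=DGRt,\qquad e=GRr .$$

*Then the following hold for every $u\in\mathbb R^d$.*

1. *The points $X_{b+1}$ and $z_i[k]$, $k\in I_b$, lie within $r$ of $X_b$. At each of them, $\Phi$ differs from $\Phi(X_b)$ by at most $2ne$.*
2. *$\langle\bar g_{i,b},X_b-u\rangle\ge\varphi_i(X_b)-\varphi_i(u)-3e$.*
3. *$\|X_{b+1}-u\|^2\le\|X_b-u\|^2-\frac2n\sum_iA_{i,b}\big(\langle\bar g_{i,b},X_b-u\rangle-e\big)$.*

*Proof.* Choose $b'$ so that $k_{b'}\ge k'$ and $C\sum_{s\le k'}q^{k-s}\beta[s]\le Gt$ for all $k>k_{b'}$. This choice does not involve $R$.

For $k'<s\le k_{b+1}$ we have $\|g_i[s]\|\le GR$, and hence $\beta[s]\le GRt$. Lemma 2.1 gives

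$$\|z_i[k]-\bar x[k-1]\|\le GRt\,\big(1+C/(1-q)\big),\qquad k\in I_b .$$

By (5.1), $\|\bar x[k]-X_b\|\le GRt$ for $k_b\le k\le k_{b+1}$. These two bounds prove the first claim of part 1.

Every point of the ball of radius $r$ about $X_b$ is within $2r$ of $z_i[k]$, for $k\in I_b$. Since $\psi_i$ is $G/2$-Lipschitz, $\psi_i\le R+Gr\le2R$ on this ball. So $\varphi_i$ is $2GR$-Lipschitz there, which completes part 1.

For $k\in I_b$, the subgradient inequality at $z_i[k]$ gives

$$\langle g_i[k],X_b-u\rangle\ge\varphi_i(z_i[k])-\varphi_i(u)-e\ge\varphi_i(X_b)-\varphi_i(u)-3e .$$

Averaging over the block proves part 2. For part 3, expand the square and use $\|X_{b+1}-X_b\|^2\le r\cdot\frac{GR}n\sum_iA_{i,b}$. ∎

Put $\varepsilon:=4n\omega e$. We have $\varphi_i\ge0$ and $a_b\le A_{i,b}\le\omega a_b$, so parts 2 and 3 give

$$\|X_{b+1}-u\|^2-\|X_b-u\|^2\le-\frac2n\sum_iA_{i,b}\big(\varphi_i(X_b)-\varphi_i(u)-4e\big) \tag{5.2}$$

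and therefore

$$\|X_{b+1}-u\|^2-\|X_b-u\|^2\le-\frac{2a_b}n\big(\Phi(X_b)-\omega\Phi(u)-\varepsilon\big). \tag{5.3}$$

Together with part 1, this shows that consecutive blocks covered by the lemma produce an $(\omega,\varepsilon)$-approach sequence.

**Lemma 2.3** (Stability and Limiting Loss). *Put $\Omega=\omega^{10d}$ and $K=164\,dn\,\omega\,\Omega DG^2$. Suppose that there is an $(\omega,t)$-partition with $Kt\le1/2$. Then*

$$\liminf_k\max_i\Phi(z_i[k])\le\omega H+2Kt(1+\Omega H),$$

$$\limsup_k\max_i\Phi(z_i[k])\le\Omega H+2Kt(1+\Omega H).$$

*Moreover, the conclusions of Lemma 2.2 hold for all large $b$ with $R^2=3(1+\Omega H)$.*

*Proof.* The hypothesis implies $DG^2t\le1$. For any $R$, the definitions give

$$41\,d\,\Omega\,\varepsilon=KtR^2\le R^2/2. \tag{5.4}$$

*Stability.* Take $k'=k_0$ and the corresponding $b'$ from Lemma 2.2. For $T\ge b'$, let $R_T$ be the largest of $1$ and the numbers $\psi_i(z_i[k])$ with $k_0<k\le k_T$.

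Fix $T>b'$. Lemma 2.2 applies to the blocks $b',\dots,T-1$ with $R=R_T$. Use Theorem 1 with $u=X_{b'}$, then part 1 of the lemma, then (5.4). For $k_{b'}<k\le k_T$ this gives

$$\psi_i(z_i[k])^2\le1+\Phi(z_i[k])\le1+\Omega\Phi(X_{b'})+21d\,\Omega\varepsilon\le1+\Omega\Phi(X_{b'})+R_T^2/2 .$$

Hence $R_T^2\le\max\{R_{b'}^2,\ 2+2\Omega\Phi(X_{b'})\}$, which does not depend on $T$. The same display now shows that $\Lambda:=\limsup_k\max_i\Phi(z_i[k])$ is finite.

*Limiting loss.* Take any $R>\sqrt{1+\Lambda}$. Choose $k'\ge k_0$ so that $\psi_i(z_i[k])\le R$ for all $k>k'$. Lemma 2.2 then applies to every large $b$.

Fix $u$. Since $\sum_ba_b=\infty$ and $\varepsilon>0$, inequality (5.3) forces $\Phi(X_b)\le\omega\Phi(u)+2\varepsilon$ for infinitely many $b$. Thus

$$\liminf_k\max_i\Phi(z_i[k])\le\omega\Phi(u)+3\varepsilon\le\omega\Phi(u)+KtR^2 .$$

Starting from one such large $b$, apply Theorem 1 with $2\varepsilon$ in place of $\varepsilon$. This yields

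$$\Lambda\le\Omega\big(\Phi(u)+40d\varepsilon\big)+\varepsilon\le\Omega\Phi(u)+KtR^2 .$$

Now let $\Phi(u)\to H$ and $R^2\to1+\Lambda$. The second bound becomes $\Lambda\le\Omega H+Kt(1+\Lambda)$, so $1+\Lambda\le2(1+\Omega H)$. Substituting this into both bounds proves the two claims. It also shows that $R^2=3(1+\Omega H)$ is a permitted choice. ∎

#### 5.3.2 Proof of Theorem 2

Fix $\omega'>\omega$ and apply Lemma 2.3 to $(\omega',t)$-partitions. The constant $K$ does not depend on $t$. Let $t\to0$ and then $\omega'\to\omega$. Since $F-F^\star=\Phi-H$, both loss bounds follow.

The losses are bounded, so the subgradients are bounded by Assumption 2. Hence $\beta[s]\to0$, and Lemma 2.1 gives $\|z_i[k]-\bar x[k-1]\|\to0$. ∎

#### 5.3.3 Proof of Theorem 3

Blocks of $\tau$ consecutive indices satisfy $\alpha\le A_{i,b}\le\tau\alpha$. They form a $(\tau,\tau\alpha)$-partition. Apply Lemma 2.3 with $\omega=\tau$, and set $K_0=2K\tau$. ∎

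#### 5.3.4 Proof of Theorem 4

Fix $\hat\rho>\frac{\omega-1}{\omega+1}\frac Lm$. Choose $\omega'>\omega$, $L'>L$ and $s\in(0,1)$ such that

$$m(1-s/2)\,\hat\rho>\sigma L',\qquad\text{where }\sigma=\frac{\omega'-1}{\omega'+1}.$$

Take an $(\omega',t)$-partition with $t$ small. By Lemma 2.3, the conclusions of Lemma 2.2 hold for large $b$ with a constant $R$ that does not depend on $t$. In particular, $r$ and $e$ tend to zero with $t$. Also $\|\bar g_{i,b}\|\le L'$ for large $b$.

Write $\rho_b=\|X_b-x^\star\|$. Sum part 2 of Lemma 2.2 over $i$, with $u=X_b-s(X_b-x^\star)$. By (2.1) with $\mu=nm$,

$$\frac1n\sum_i\langle\bar g_{i,b},X_b-x^\star\rangle\ge m(1-s/2)\rho_b^2-3e/s .$$

Let $\bar a_b=(\omega'+1)a_b/2$. Then $|A_{i,b}-\bar a_b|\le\sigma\bar a_b$ and $A_{i,b}\le2\bar a_b$. Part 3 of the lemma with $u=x^\star$ gives

$$\rho_{b+1}^2\le\rho_b^2-2\bar a_b\,\pi(\rho_b),\qquad \pi(\rho):=m(1-s/2)\rho^2-\sigma L'\rho-5e/s .$$

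For small $t$ we have $\pi(\hat\rho)>0$. Since $\pi$ is convex and $\pi(0)<0$, it follows that $\pi(\rho)\ge\pi(\hat\rho)$ for all $\rho\ge\hat\rho$.

The trapping principle gives $\limsup_b\rho_b\le\hat\rho+r$. Therefore $\limsup_k\|z_i[k]-x^\star\|\le\hat\rho+2r$. Let $t\to0$, and then let $\hat\rho$ decrease to its lower limit. ∎

#### 5.3.5 Proof of Theorem 5

We first show that a schedule can steer the iterates toward the minimizer of a re-weighted objective. We then build a chain of $d$ coordinates, each of which moves much faster than the one before it. Each change of schedule multiplies the loss by almost $\omega$ before the slower coordinates can react.

Fix a strongly connected graph, bounded message delays, a common diminishing step-size, and smooth, strongly convex objectives. Let

$$\mathcal S=\{k\ge1:\lfloor k/\omega\rfloor>\lfloor(k-1)/\omega\rfloor\}.$$

A schedule is *admissible* if all agents are active at every $k\in\mathcal S$. It is *in mode $\mathcal M$* on a block if the agents in the set $\mathcal M$ are active throughout the block and the others are active exactly on $\mathcal S$. Put

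$$E_{\mathcal M}=\omega\sum_{i\in\mathcal M}\varphi_i+\sum_{i\notin\mathcal M}\varphi_i .$$

**Lemma 5.1** (Steering). *Every admissible schedule satisfies Assumption 1 with $\tau=\lceil\omega\rceil$ and makes the step-sizes $\omega$-balanced.*

*For every $\eta>0$ there are blocks $I_b$ and a constant $c>0$, both independent of the schedule, with the following property. For every admissible schedule the sequence $X_b$ is bounded, and for every bounded set $U$ the following hold for all large $b$.*

1. *The points $X_{b+1}$ and $z_i[k]$, $k\in I_b$, lie within $\eta$ of $X_b$, and $|\Phi(z_i[k])-\Phi(X_b)|\le\eta$.*
2. *If block $b$ is in mode $\mathcal M$, and $u\in U$ satisfies $E_{\mathcal M}(X_b)>E_{\mathcal M}(u)+\eta$, then $\|X_{b+1}-u\|^2\le\|X_b-u\|^2-c$.*

*If the schedule is in mode $\mathcal M$ at all times, then $z_i[k]\to\operatorname{argmin}E_{\mathcal M}$.*

*Proof.* Any $\lceil\omega\rceil$ consecutive indices meet $\mathcal S$. The sum of $1_{\mathcal S}(k)-1/\omega$ over any interval has absolute value at most $1$. Summation by parts then gives, for any interval $I$,

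$$\Big|\sum_{k\in I}\alpha[k]\big(1_{\mathcal S}(k)-1/\omega\big)\Big|\le\alpha[\min I]. \tag{5.5}$$

Given $t$, take $k_0$ large and choose blocks with $T_b:=\sum_{k\in I_b}\alpha[k]\in[t/2,t]$. For every admissible schedule, $T_b/\omega-\alpha[k_0]\le A_{i,b}\le T_b$. For any $\omega'>\omega$, the blocks therefore form an $(\omega',t)$-partition once $k_0$ is large enough. This proves the first statement.

Take $\omega'=2\omega$. The constants $K$ and $R$ of Lemma 2.3 depend neither on $t$ nor on the schedule. Choose $t$ so that $Kt\le1/2$, $r\le\eta$ and $16n\omega e\le\eta$. Part 1 now follows from Lemmas 2.2 and 2.3. The sequence $X_b$ is bounded because $\Phi(X_b)$ is bounded and $\Phi$ is strongly convex.

In mode $\mathcal M$ we have $A_{i,b}=T_b$ for $i\in\mathcal M$. By (5.5), $A_{i,b}=T_b/\omega+o(1)$ for $i\notin\mathcal M$, as $b\to\infty$. Under the hypothesis of part 2, and uniformly in $u\in U$, the sum in (5.2) is thus at least

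$$\frac{T_b}\omega\big(E_{\mathcal M}(X_b)-E_{\mathcal M}(u)-4n\omega e\big)-o(1)\ge\frac{3t\eta}{8\omega}-o(1).$$

So part 2 holds with $c=t\eta/(2n\omega)$.

For the last statement, let $E_{\mathcal M}$ be $\mu$-strongly convex with minimizer $u$. Part 2 applies whenever $\|X_b-u\|\ge2\sqrt{\eta/\mu}$. The trapping principle gives $\limsup_k\|z_i[k]-u\|\le2\sqrt{\eta/\mu}+2\eta$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 5, part 1.* Fix $\theta\in(1,\omega)$ and a small $\eta\in(0,1)$. The constants in $\mathcal O(\cdot)$ depend only on $d$, $\theta$ and $\omega$.

**The objectives.** For $\zeta\in\mathbb R^d$, put $\zeta_0=1$, $\zeta_{d+1}=0$, and $\Delta_l(\zeta)=\zeta_l-\zeta_{l+1}$ for $0\le l\le d$. These differences sum to $1$. Agent 1 owns the even indices $l$, and agent 2 owns the odd ones. Define

$$h_i^0(\zeta)=\sum_{l\text{ owned by }i}\theta^l|\Delta_l(\zeta)|,\qquad h_i(\zeta)=\sum_{l\text{ owned by }i}\theta^l\sqrt{\Delta_l(\zeta)^2+\eta^2}+\eta\|\zeta\|^2,$$

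and set

$$f_i(x)=h_i(\boldsymbol\Gamma x),\qquad\boldsymbol\Gamma=\operatorname{diag}(\eta^{-1},\dots,\eta^{-d}).$$

Each $f_i$ is smooth and strongly convex, and $h_i^0\le h_i\le h_i^0+\mathcal O(\eta)(1+\|\zeta\|^2)$.

For $0\le j\le d$, let $\chi_j\in\mathbb R^d$ have its first $j$ coordinates equal to $1$ and the others equal to $0$. Then $\Delta_j(\chi_j)=1$, and all other differences vanish at $\chi_j$. So $h_1^0(\chi_1)=h_2^0(\chi_0)=0$, which gives $0\le\inf f_i=\mathcal O(\eta)$. Also $h_1^0+h_2^0\ge1$, with equality at $\chi_0$. Therefore $H=1+\mathcal O(\eta)$.

**The modes.** For $1\le j\le d$, *mode $j$* is the mode in which $\mathcal M$ consists of the owner of index $j-1$. Write $E_j$ for the corresponding $E_{\mathcal M}$, and put

$$E_j^0(\zeta)=\sum_{l=0}^dc_l|\Delta_l(\zeta)|,\qquad c_l=\begin{cases}\omega\theta^l,&l\equiv j-1\pmod 2,\\ \theta^l,&\text{otherwise.}\end{cases}$$

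Then $E_j(x)\ge E_j^0(\boldsymbol\Gamma x)-\mathcal O(\eta)$ for all $x$. Moreover, $E_j(x)\le\theta^j+\mathcal O(\eta)$ whenever $\boldsymbol\Gamma x=\chi_j+\mathcal O(\eta)$.

Let $\gamma=\min\{\omega-\theta,\theta-1\}$. We have $c_j=\theta^j$, while $c_l\ge\theta^j+\gamma$ for $l=j-1$ and for $l>j$. If $\zeta_1=\dots=\zeta_{j-1}=1$, the differences with $l<j-1$ vanish, and so

$$E_j^0(\zeta)\ge\theta^j+\gamma\sum_{l\ne j}|\Delta_l(\zeta)|\ge\theta^j+\gamma\|\zeta-\chi_j\|_\infty. \tag{5.6}$$

**The schedule.** Take the blocks of Lemma 5.1 for this $\eta$, and keep both agents active up to $k_0$. Then repeat the following cycle: one block in mode 1, followed by phases $1,\dots,d$.

Suppose that phase $j$ starts at a block boundary where the average is $X'$. Its *target* $u$ agrees with $X'$ in the first $j-1$ coordinates and with $\boldsymbol\Gamma^{-1}\chi_j$ in the others. The phase uses mode $j$. It ends at the first boundary, possibly its starting one, at which $E_j(X_b)\le E_j(u)+\eta$.

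This rule defines an admissible schedule, whether or not the phases end. A phase that never ended would contradict part 2 of Lemma 5.1. Hence there are infinitely many cycles. The targets form a bounded set, because $X_b$ is bounded. From now on, consider a cycle late enough that Lemma 5.1 applies to all of its blocks and targets.

**One cycle.** We claim that the point $X$ at which phase $j$ ends satisfies

$$\boldsymbol\Gamma X=\chi_j+\mathcal O(\eta). \tag{5.7}$$

For $j=1$ the target is $\boldsymbol\Gamma^{-1}\chi_1$. The stopping rule gives $E_1^0(\boldsymbol\Gamma X)\le\theta+\mathcal O(\eta)$, and (5.6) proves the claim.

Let $j\ge2$, and assume that $\boldsymbol\Gamma X'=\chi_{j-1}+\mathcal O(\eta)$. Then $\boldsymbol\Gamma u=\chi_j+\mathcal O(\eta)$. The vector $X'-u$ is supported on the coordinates $l\ge j$, where its entries are $\mathcal O(\eta^l)$. The distance to $u$ does not increase during the phase, so

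$$\|X-u\|\le\|X'-u\|=\mathcal O(\eta^j).$$

For $l<j$ it follows that $(\boldsymbol\Gamma X)_l=(\boldsymbol\Gamma u)_l+\mathcal O(\eta^{j-l})=1+\mathcal O(\eta)$. The stopping rule gives $E_j^0(\boldsymbol\Gamma X)\le\theta^j+\mathcal O(\eta)$. Replacing the first $j-1$ coordinates of $\boldsymbol\Gamma X$ by $1$ changes both the point and the value of $E_j^0$ by $\mathcal O(\eta)$. Inequality (5.6) now proves (5.7).

**Conclusion.** At the end of phase $d$,

$$\Phi(X)\ge(h_1^0+h_2^0)(\boldsymbol\Gamma X)-\mathcal O(\eta)\ge\theta^d-\mathcal O(\eta).$$

This happens in every late cycle. By part 1 of Lemma 5.1, $\limsup_k\Phi(z_i[k])\ge\theta^d-\mathcal O(\eta)$.

For the limit inferior, use mode 1 at all times. The iterates converge to the minimizer $\hat x$ of $E_1$. By (5.6), $\boldsymbol\Gamma\hat x=\chi_1+\mathcal O(\eta)$, so $\Phi(\hat x)\ge\theta-\mathcal O(\eta)$.

Since $H=1+\mathcal O(\eta)$, both claims follow by taking $\theta$ close to $\omega$ and then $\eta$ small. ∎

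*Proof of Theorem 5, part 2.* Let $d=1$ and $n=\omega+1$. Take $f_1(x)=\frac m2(x-1)^2$ and $f_i(x)=\frac m2(x+1)^2$ for $i\ge2$. Then $x^\star=-\frac{\omega-1}{\omega+1}$. Use the mode $\mathcal M=\{1\}$ at all times. The function $E_{\mathcal M}$ is minimized at $0$, so $z_i[k]\to0$ by Lemma 5.1. Hence $L=m$, and $\|z_i[k]-x^\star\|\to\frac{\omega-1}{\omega+1}\frac Lm$. ∎

## CHAPTER 6: Summary and Extensions to Future Work

For convex, self-bounded objectives on a strongly connected network with bounded delays, an imbalance $\omega>1$ in the step-sizes raises the limiting loss $\Phi$ above its optimum $H$ by a worst-case factor $\omega^{\Theta(d)}$. Along the best subsequence the worst-case factor is exactly $\omega$. Neither statement needs smoothness, strong convexity, or the existence of a minimizer.

Theorems 2 and 4 also tolerate noise. Suppose that agent $i$ uses $g_i[k]+\xi_i[k]$ and that each series $\sum_k\alpha_i[k]\xi_i[k]$ converges. This holds almost surely for deterministic square-summable step-sizes and martingale-difference noise of bounded variance. Replace $\bar x[k]$ by $\bar x[k]-\frac1n\sum_i\sum_{s>k}\alpha_i[s]\xi_i[s]$, which again satisfies (5.1). Lemma 2.1 then gains an additive term that tends to zero. That term is absorbed in the choice of $b'$ in Lemma 2.2, and the remaining steps are unchanged.

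Two questions remain open. The first is the exact exponent, which we have placed between $d$ and $10d$. Any sharper bound on the length of self-approaching sequences, such as that of [3], lowers the upper exponent through the proof of Theorem 1. The second is the length of the transient. Our bounds are asymptotic, and the constants in Lemma 2.1 and Theorem 3 grow at least exponentially with the network size and the delays.
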